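# A Method of Moments for All Non-Degenerate Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments of order at most $r$ can determine a mixture of $k$ Gaussians only if the corresponding moment vectors of its components are linearly independent. We show that a quantitative form of this necessary condition suffices for learning all weights, means and covariances. The covariances are arbitrary, the components may overlap, and no multi-view or randomness assumption is made. For every fixed $r$, the time and sample complexity are quasi-polynomial. This covers overcomplete mixtures and zero-mean mixtures with linearly independent covariances. For general $r$, the complexity is $\exp((r\Lambda)^{O(\log\log k)})$, where $e^\Lambda$ bounds the size and conditioning of the problem.

## 1 Introduction

The method of moments faces two obstacles: moments of low order may fail to determine the parameters, and the moment equations may be hard to solve. Anandkumar, Hsu and Kakade (2012) overcame both under two assumptions. The data must split into three conditionally independent views, and in each view a matrix of conditional moments must have full column rank. For Gaussians, the first assumption makes all covariances block diagonal. The second concerns the means or, in their Section 4.1, the first and second moments together.

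The two assumptions have different standing. A rank condition is unavoidable, since a linear dependence among the components' moments lets one change the weights without changing the moments of the mixture. The views are needed only because the algorithm relies on conditional independence.

This paper shows that for Gaussians the rank condition alone suffices, at any moment order $r$. Informally, *if moments of order $r$ stably determine the weights when the components are known, then moments of somewhat higher order determine the whole mixture, and it can be computed from them.* For fixed $r$, the higher order is polylogarithmic and the running time is quasi-polynomial.

The algorithm rests on a structural theorem. Project the data onto a random subspace of polylogarithmic dimension, and let $f$ be the moment generating function of the projection. Then each component's generating function equals $Df$ for a differential operator $D$ of low degree with polynomial coefficients, and no other Gaussian arises in this way. A linear program can therefore decide whether a given Gaussian is a component.

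### 1.1 Related work

**General covariances.** Kalai, Moitra and Valiant (2010), Belkin and Sinha (2010), and Moitra and Valiant (2010) learn the parameters for fixed $k$. Bakshi et al. (2022) give a robust algorithm. The dependence on $k$ is at least exponential, and Moitra and Valiant show that this is necessary without further assumptions. Quasi-polynomial algorithms are known for certain separated mixtures with a common covariance (Buhai and Steurer, 2023). They are also known for density estimation with well-conditioned covariances (Chen and Kalavasis, 2026), which does not recover the components.

**Rank conditions and random instances.** Hsu and Kakade (2013) dispense with views when the covariances are spherical. Ge, Huang and Kakade (2015) allow general covariances and obtain polynomial time, provided the parameters are randomly perturbed and $d=\Omega(k^2)$. Garg, Kayal and Saha (2020) and Bafna et al. (2022) decompose sums of powers of quadratics under algebraic conditions that they verify for random or generic inputs. Taveira Blomenhofer (2023) proves generic identifiability from sixth moments. We know of no published algorithm that is subexponential in $k$ under the rank condition alone.

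**Techniques.** Liu and Moitra (2021) apply differential operators to generating functions to remove components one at a time. Section 2 starts from that idea. The appendix adapts five further known tools:

- Kronecker's parametrization of a finite set by differentiating a projected equation (see Giusti, Lecerf and Salvy, 2001);
- relative anticoncentration of polynomials (Kane, 2014);
- radial isotropy (Forster, 2002);
- the isolation lemma (Mulmuley, Vazirani and Vazirani, 1987);
- Weyl quantization (see Folland, 1989).

We prove the versions we use. The only non-elementary result quoted without proof is the inequality of Carbery and Wright (2001).

### 1.2 Outline

Section 2 treats two components. Section 3 gives the general condition, the structural theorem and the algorithm. Section 4 gives applications. The proofs for Sections 3 and 4 are in the appendix.

### 1.3 Notations

We write $[k]=\{1,\dots,k\}$, and $\sigma_i(A)$ for the $i$-th largest singular value of $A$. Vectors and matrices carry the Euclidean and spectral norms. The space of polynomials of degree at most $R$ in $s=(s_1,\dots,s_n)$ is $\mathcal P_R$, and its dimension is $N_R$. The Taylor polynomial of $g$ of degree $m$ at $0$ is $J_mg$.

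An *operator* is a finite sum $D=\sum c_{\alpha\beta}s^\alpha\partial^\beta$. Its degree is the largest $|\alpha|+|\beta|$ that occurs. For polynomials and operators, $\|\cdot\|$ is the sum of the absolute values of the coefficients. All constants in $O(\cdot)$ are absolute.

## 2 Warm-up: separating two Gaussians

### 2.1 Setting

Fix an integer $R_0\ge\max\{n,2\}$. An *exponent* is a real polynomial $u$ of degree at most two with $u(0)=0$ and $\|u\|\le e^{R_0}$. Throughout, $R\ge R_0$.

An operator is *$R$-cheap* if its degree is $R^{O(1)}$ and its norm is at most $\exp(R^{O(1)})$. Cheapness is preserved by products of $R^{O(1)}$ factors and by bounded translations of $s$. It is also preserved by the conjugation $D\mapsto e^{-u}De^u$, which replaces $\partial$ by $\partial+\nabla u$ and keeps the degree. In particular, $D$ maps $\mathcal P_Re^u$ into $\mathcal P_{R+\deg D}e^u$.

An *$R$-separator of $u$ from a set $\mathcal V$* of exponents is an operator that is the identity on $\mathcal P_Re^u$ and is zero on $\mathcal P_Re^v$ for every $v\in\mathcal V$.

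### 2.2 Separating operators

**Lemma 2.1.** *Suppose $D$ is zero on $\mathcal P_{R'+3R}e^v$ for all $v\in\mathcal V$. Suppose also that $D(pe^u)=p'e^u\neq0$ for some $p\in\mathcal P_{R'}$ with $\|p\|\le1$. Put $\rho=R+R'+\deg D$. Then $u$ has an $R$-separator from $\mathcal V$ of degree $O(\rho)$ and norm at most $\exp(\rho^{O(1)})\|D\|/\|p'\|$.*

*Proof.* By Taylor's formula, the operator
$$C^R_\gamma=e^u\Big(\sum_{|\beta|\le R-|\gamma|}\frac{(-s)^\beta\partial^{\beta+\gamma}}{\beta!\,\gamma!}\Big)e^{-u}$$
maps $qe^u$ to $q_\gamma e^u$ for $q\in\mathcal P_R$, where $q_\gamma$ is the coefficient of $s^\gamma$. Its degree is at most $2R$. Let $p'_{\gamma'}$ be a coefficient of $p'$ of largest magnitude, and take
$$\frac1{p'_{\gamma'}}\sum_{|\gamma|\le R}s^\gamma\,C^{R'+\deg D}_{\gamma'}\,D\,p\,C^R_\gamma .$$
This is the identity on $\mathcal P_Re^u$. It is zero on $\mathcal P_Re^v$, because $pC^R_\gamma$ maps that space into $\mathcal P_{R'+3R}e^v$. ∎

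**Lemma 2.2.** *If $\|u-v\|\ge\theta$ with $0<\theta\le1$, then $u$ has an $R$-separator from $\{v\}$ of degree $O(R)$ and norm at most $(e^R/\theta)^{R^{O(1)}}$.*

*Proof.* Choose $i$ so that $g=\partial_i(u-v)$ has norm at least $\theta/n$, and let $a=3R+1$. The operator $(\partial_i-\partial_iv)^a$ is zero on $\mathcal P_{3R}e^v$. It maps $e^u$ to $p'e^u$, where
$$p'=\sum_l\frac{a!}{l!\,(a-2l)!\,2^l}\,g^{a-2l}(\partial_ig)^l .$$
Let $b$ be the norm of the linear part of $g$. The top-degree part of $p'$ has norm $b^a$. Also $|p'(0)-g(0)^a|\le be^{O(R^2)}$ and $|g(0)|\ge\theta/n-b$. Using the first bound when $b\ge(\theta/2n)^ae^{-O(R^2)}$ and the others otherwise gives $\|p'\|\ge(\theta e^{-R})^{R^{O(1)}}$. Apply Lemma 2.1 with $R'=0$. ∎

**Lemma 2.3.**

1. *Let $E$ be an $R$-separator of $u$ from $\mathcal V$, and $E'$ an $(R+\deg E)$-separator of $u$ from $\mathcal V'$. Then $E'E$ is an $R$-separator of $u$ from $\mathcal V\cup\mathcal V'$.*
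2. *For each $v\in\mathcal V$, let $E_v$ be an $R$-separator of $v$ from $\mathcal V\setminus\{v\}$, and $E_v'$ an $(R+\deg E_v)$-separator of $v$ from $\{u\}$. Then $1-\sum_vE_v'E_v$ is an $R$-separator of $u$ from $\mathcal V$.*

*Proof.* Apply the operators to each of the spaces in the definition. ∎

Removing $k$ components one at a time with these lemmas costs degree $2^{O(k)}R$. The rank condition will replace this exponential factor by a much smaller one.

## 3 A method of moments for general Gaussian mixtures

### 3.1 General setting

Let $x\in\mathbb R^d$ have distribution $\sum_{j=1}^kw_j\,\mathcal N(\mu_j,\Sigma_j)$, with $k\ge2$. The covariances may be singular.

Choose $(\chi_1,\chi_2)\in\{(1,1),(1,0),(0,1)\}$. For $r\ge1$, let $M_r$ be the matrix whose $j$-th column lists the monomial moments of orders $0,\dots,r$ of $\mathcal N(\chi_1\mu_j,\chi_2\Sigma_j)$. The choice $(1,1)$ gives the actual moments of the components. The other two choices use only the means or only the covariances.

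**Condition 3.1 (Non-degeneracy).** For at least one of the three choices, $\sigma_k(M_r)\ge e^{-\Lambda}$. Here $\Lambda\ge2$, and $k$, $d$, $\|\mu_j\|$, $\|\Sigma_j\|$ and $1/w_j$ are all at most $e^\Lambda$.

Put
$$\ell=\lceil\log_2k\rceil+1,\qquad L=\min\{r,\lceil\log_2\ell\rceil\},\qquad\lambda=(2r\Lambda)^L .$$

### 3.2 Observable moments and operators

Let $n_0=(L+1)\ell+1$ and $n=\ell n_0$. Let $G\in\mathbb R^{d\times n}$ have independent standard Gaussian entries. Define
$$U_j(t)=\mu_j^\top t+\tfrac12t^\top\Sigma_jt,\qquad u_j(s)=U_j(Gs),\qquad F_j=e^{u_j}.$$
The moment generating function of $G^\top x$ is $f=\sum_jw_jF_j$, and its Taylor coefficients can be estimated from data. Take $R_0=\lceil\lambda^c\rceil$ for a sufficiently large absolute constant $c$. When speaking of separators, we identify $j$ with $u_j$.

**Theorem 3.1.** *Assume Condition 3.1. With probability at least $1-e^{-\Lambda}/2$, the following statements hold.*

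1. *The $u_j$ are exponents at pairwise distance at least $e^{-R_0}$.*
2. *For every $R\ge R_0$, every $j$ has an $R$-cheap $R$-separator $E_j$ from $[k]\setminus\{j\}$.*

In particular, $F_j=w_j^{-1}E_jf$.

### 3.3 Main result: estimation procedure and complexity bound

The procedure uses degrees $m_0,m$, a norm bound $K$ and tolerances $\theta,\tau$. They depend only on $k,d,r,\Lambda$ and are chosen in Appendix C. Empirical averages are denoted by $\hat{\mathbb E}$.

> **Algorithm A**
>
> 1. Draw $G$ and form $\hat f(s)=\hat{\mathbb E}\sum_{i\le m+m_0}(s^\top G^\top x)^i/i!$.
> 2. For each $u$ in a fine net of the set of exponents, solve a linear program. Accept $u$ if some operator $D$ of degree at most $m_0$ and norm at most $K$ satisfies $\|J_m(D\hat f-e^u)\|\le\tau$.
> 3. Choose a maximal $3\theta$-separated set $\hat u_1,\dots,\hat u_k$ of accepted exponents. Stop if its size is not $k$.
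> 4. For each $j$, find $\varphi_j\in\mathcal P_{m_0}$ of norm at most $K$ that minimizes
> $$\max_{i\in[k],\,|\beta|\le2}\big|\,[\varphi_j(\partial)(s^\beta e^{\hat u_i})](0)-\mathbf 1\{i=j,\ \beta=0\}\big|.$$
> 5. Writing $\varphi_j$ for $\varphi_j(G^\top x)$, return
> $$\hat w_j=\hat{\mathbb E}[\varphi_j],\qquad\hat\mu_j=\hat{\mathbb E}[\varphi_jx]/\hat w_j,\qquad\hat\Sigma_j=\hat{\mathbb E}[\varphi_jxx^\top]/\hat w_j-\hat\mu_j\hat\mu_j^\top .$$

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Under Condition 3.1, Algorithm A uses empirical moments of order at most $\lambda^C$. Its sample size and running time are at most*
$$\exp(\lambda^C)=\exp\big((2r\Lambda)^{C\min\{r,\lceil\log_2\ell\rceil\}}\big).$$
*With probability at least $1-e^{-\Lambda}$, after relabeling, every $j$ satisfies*
$$|\hat w_j-w_j|+\|\hat\mu_j-\mu_j\|+\|\hat\Sigma_j-\Sigma_j\|_{\mathrm F}\le e^{-\Lambda}.$$

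For accuracy $\epsilon$ and failure probability $\delta$, increase $\Lambda$ to at least $\log(1/(\epsilon\delta))$.

**On the necessity of the condition.** Use the choice $(1,1)$, and suppose $\|M_rc\|=\gamma\le1/2$ for a unit vector $c$. The row of order zero gives $|\mathbf 1^\top c|\le\gamma$. Hence $w+\frac12w_{\min}(c-(\mathbf 1^\top c)w)$ is a probability vector at distance at least $w_{\min}/4$ from $w$. Using it changes the moments of order at most $r$ by no more than $\gamma(1+\|M_r\|)$. Every stable method based on these moments therefore needs a lower bound on $\sigma_k(M_r)$.

**On what is not proved.** The running time is not polynomial, and $C$ is too large for practical use. We do not know whether the factor $L$ in the exponent can be replaced by a constant when $r$ grows.

## 4 Applications

Let $B\ge8$ be an upper bound on $k$, $d$, $\|\mu_j\|$, $\|\Sigma_j\|$ and $1/w_j$. In this section, *learning* means recovering all parameters to accuracy $1/B$ with probability at least $1-1/B$.

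### 4.1 Overcomplete and zero-mean mixtures

**Corollary 4.1.** *The mixture can be learned in time quasi-polynomial in $B$ if any one of the following families forms a matrix with $\sigma_k\ge1/B$:*

1. *the vectors $(1,\mu_j,\Sigma_j+\mu_j\mu_j^\top)$;*
2. *the vectors $(1,\Sigma_j)$, with arbitrary means;*
3. *the vectors $(1,\mu_j)^{\otimes r}$ for a fixed $r$, with arbitrary covariances.*

The first case needs only the relaxed rank condition of Anandkumar, Hsu and Kakade, with one view in place of three. The second allows $k$ of order $d^2$ even when all means are zero. The third allows $k$ of order $d^r$, and the covariances may be chosen adversarially after the means.

**Corollary 4.2.** *Suppose the means lie in the unit ball at pairwise distance at least $\Delta\in(0,1]$. Then the mixture can be learned in time $\exp\big((\Delta^{-1}\log B)^{O(\log\ell)}\big)$.*

The covariances here may have norm $B$, so the components may overlap almost completely.

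### 4.2 An instance-by-instance guarantee

Let $\Delta_*$ be the least total variation distance between two mixtures formed from disjoint subsets of the components. An estimator that is told all the components, and must estimate arbitrary weights to $\ell_1$ error $1/2$, needs $\Omega(1/\Delta_*)$ samples. For overlapping components of comparable shape, this is nearly the only obstacle to learning.

**Corollary 4.3.** *Suppose $\|\Sigma_j-I\|\le1/2$ and $\|\mu_j\|^2+\|\Sigma_j-I\|_{\mathrm F}^2\le\log B$ for all $j$. If $\Delta_*\ge1/B$, then the mixture can be learned in time $\exp\big((\log B)^{O(\log\ell)}\big)$.*

Some restriction on the components is to be expected. Mixtures of nearly disjoint, very thin Gaussians can be hard for statistical query algorithms (Diakonikolas, Kane and Stewart, 2017).

## A Independence of the components on one subspace

We construct one low-dimensional complex subspace, and one distant point in it, at which the Taylor polynomials of the functions $s^\beta F_j$ are quantitatively independent. The construction is used only in the analysis. At the distant point, suitable operators act on each component almost as scalars, and a product of them makes one term of any linear combination dominate.

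In this appendix, $a\lesssim b$ means $a\le b\exp((2r\Lambda)^{O(1)})$. The implied factor never depends on $R$ or on the scales $T,\eta,H$ introduced below. An event is *likely* if its failure probability can be made $\exp(-(2r\Lambda)^c)$, for any fixed $c$, by enlarging the implied exponents. The number of such events that we use is $\lesssim1$, independently of $c$, so they can be made to hold together. Gaussian draws are standard complex unless stated otherwise. Their norms are likely $\lesssim1$.

Write $x_j(t)=\nabla U_j(t)=\mu_j+\Sigma_jt$. Distinct columns of $M_r$ are at distance at least $e^{-\Lambda}$, and their Lipschitz constant in the parameters is $\lesssim1$. Hence
$$\|\mu_i-\mu_j\|+\|\Sigma_i-\Sigma_j\|\gtrsim1\qquad(i\ne j).\tag{1}$$

### A.1 Polynomials at random points

The Carbery–Wright inequality states that a nonzero real polynomial $P$ of degree at most $D$ in independent real standard Gaussians satisfies $\Pr[|P|\le\epsilon(\mathbb EP^2)^{1/2}]\le O(D\epsilon^{1/D})$.

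**Lemma A.1.** *Let $P\ne0$ be a polynomial of degree at most $D$ in $N$ variables, and let $\zeta$ be a complex Gaussian vector. Each of the following holds with probability at least $1-\delta$.*

1. *$|\partial^\alpha P(\zeta)|\le(2ND/\delta)^{O(|\alpha|)}|P(\zeta)|$ for all $\alpha$.*
2. *$|P(\zeta)|\ge(2ND/\delta)^{-O(D)}\|P\|$. This also holds for a real Gaussian vector.*

*Proof.* For part 2, expansion in orthogonal polynomials gives $\|P\|\le(2ND)^{O(D)}(\mathbb E|P|^2)^{1/2}$. Apply Carbery–Wright to the real or imaginary part.

For part 1, let $V$ be a real polynomial of degree at most $2D$ in the real and imaginary parts of $\zeta$. On a coordinate line, either $V$ vanishes identically or $V'/V=\sum_z(x-z)^{-1}$, summed over its roots. Thus $\Pr[|\partial_iV|>a|V|]=O(D^2/a)$.

Apply this to the polynomials $V_l=\sum_{i_1,\dots,i_l}|\partial_{i_1}\cdots\partial_{i_l}P|^2$ for $l<D$, and to their first real partial derivatives. The Laplacian of $V_l$ is $4V_{l+1}$. A union bound with $a=O(ND^3/\delta)$ gives $V_{l+1}\le Na^2V_l$ for all $l$. ∎

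### A.2 Polynomials that split a set of components

Put $q=\ell(r+1)^2$. Fix $t_*\in\mathbb C^d$, $T\ge1$ and $\eta>0$, and let $\kappa=\eta(1+\|t_*\|/T)$. Draw Gaussian $G\in\mathbb C^{d\times\ell}$, $\zeta\in\mathbb C^d$ and $\zeta'\in\mathbb C^\ell$, and set
$$t=t_*+T\zeta,\qquad\xi=\eta\zeta'.$$
We use the same letters for variables and their drawn values. For a polynomial $h(t,y)$, define
$$\tilde h_j(\tau,\sigma)=h\big(t+\tau,\ G^\top x_j(t+\tau)+\xi+\sigma\big),\qquad h_j=\tilde h_j(0,0).$$
Call $h$ a *test* if its degree in $y$ is at most $2rq$ and, for every $j\in[k]$, we have $h_j\ne0$ and
$$\big|[\tau^\alpha\sigma^\beta]\,\tilde h_j\big|\le|h_j|\,(Q/T)^{|\alpha|}(Q/\eta)^{|\beta|}\quad\text{for all }\alpha,\beta.\tag{2}$$
Here brackets denote a coefficient, and $Q\lesssim1$ is sufficiently large. A set of indices is *unsplit* by a list of tests if each $\log|h_j|$ varies by at most $c_0$ on it, where $c_0$ is a small absolute constant.

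**Lemma A.2.** *There is $\kappa_0\gtrsim1$ such that, if $\kappa\le\kappa_0$, the following statements are likely for each fixed nonempty $S\subseteq[k]$.*

1. *There are $O(\ell^3)$ tests for which every unsplit subset of $S$ has size at most $(2r\Lambda)^{O(1)}\min\{\sqrt{|S|},(\ell+1)^r\}$.*
2. *There are $|S|$ tests for which every unsplit subset of $S$ has at most one element.*

*Proof of part 2.* Let $g$ be the first column of $G$. For $i\in S$, use $h=y_1-g^\top x_i(t)$. Lemma A.1(1) gives (2). We have $|h_i|\lesssim\eta$.

For $j\ne i$, (1) shows that $g^\top(x_j(t)-x_i(t))$, as a polynomial in $(g,\zeta)$, has norm $\gtrsim(1+\|t_*\|/T)^{-1}=\eta/\kappa$. Its value obeys the same bound by Lemma A.1(2). Hence $|h_j|\ge2|h_i|$ when $\kappa_0$ is small enough.

*Proof of part 1.* Let $\nu$ be the least positive integer with $\binom{\nu+q}{\nu}>|S|$. Then $\nu\le\ell$, and minimality gives $(r+1)^{2(\nu-1)}\le|S|$. Therefore
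$$K_0:=\binom{\nu+r}{r}\le\min\{(r+1)\sqrt{|S|},\ (\ell+1)^r\}.\tag{3}$$
In this part we use only the first $\nu$ columns of $G$ and the first $\nu$ coordinates of $y$ and $\xi$.

**Step 1: an equation for the projected points.** There are more than $|S|$ monomials of degree at most $q$ in $y$. By Cramer's rule, there is a nonzero polynomial $P(G,t,y)$ with
$$P(G,t,G^\top x_j(t))\equiv0\qquad(j\in S).$$
Its degree in $y$ is at most $q$, and its total degree is $O(qk)$. It is chosen before the random draws.

Put $P_j(G,t,\xi)=P(G,t,G^\top x_j(t)+\xi)$, which is a nonzero polynomial. By Lemma A.1(1), its first and second derivatives in $(G,\zeta,\zeta')$ are $\lesssim|P_j|$ at the drawn point.

For $j\in S$ and fixed $G,t$, the polynomial $P_j$ has degree at most $q$ in $\zeta'$ and no constant term. One of its partial derivatives in $\zeta'$ therefore has at least $1/\nu$ of its norm. By Lemma A.1(2), some $c\in[\nu]$ satisfies
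$$\eta\,|\partial P_j/\partial\xi_c|\gtrsim|P_j|>0.\tag{4}$$
Partition $S$ according to $c$, and consider one nonempty class.

**Step 2: inverting the projection.** Define
$$g=\partial P/\partial y_c,\qquad X(t,y)=-g^{-1}\,(\partial P/\partial G_{ic})_{i\in[d]}.$$
The chain rule gives the identity of rational functions
$$X(t,G^\top x_j(t)+\xi)=x_j(t)-\rho_j,\qquad\rho_j=\frac{(\partial P_j/\partial G_{ic})_{i\in[d]}}{\partial P_j/\partial\xi_c}.\tag{5}$$
For $j$ in the class, (4) and the quotient rule give
$$\|\rho_j\|\lesssim\eta,\qquad\|\partial_\xi\rho_j\|\lesssim1,\qquad\|\partial_t\rho_j\|\lesssim\eta/T.$$

Let $A=\partial_yX$ and $V=\partial_tX$ be the Jacobians of $X$. Put $b=X-Ay-Vt$ and $\Pi=AG^\top$. Differentiating (5) in $\xi$ and $t$ shows that, at $y=G^\top x_j(t)+\xi$,
$$A=-\partial_\xi\rho_j,\qquad V=(I-\Pi)\Sigma_j-\partial_t\rho_j,\qquad b=(I-\Pi)\mu_j-\rho_j-A\xi+(\partial_t\rho_j)t.$$
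Thus $\|A\|\lesssim1$, while $V$ and $b$ differ from $(I-\Pi)\Sigma_j$ and $(I-\Pi)\mu_j$ by $\lesssim\kappa$.

**Step 3: using the rank condition.** Let $U_j^\circ(z)=\chi_1\mu_j^\top z+\frac{\chi_2}2z^\top\Sigma_jz$. Since $\Sigma_j$ is symmetric,
$$U_j^\circ(z)=U_j^\circ(GA^\top z)+\chi_1z^\top(I-\Pi)\mu_j+\tfrac{\chi_2}2z^\top(I-\Pi)\Sigma_j(I+\Pi^\top)z.$$
Define a matrix $Y(t,y)$ with $K_0$ columns by
$$Y_{\alpha\beta}=\partial_z^\alpha\Big[(A^\top z)^\beta\exp\big(\chi_1z^\top b+\tfrac{\chi_2}2z^\top V(I+\Pi^\top)z\big)\Big]_{z=0},\qquad|\alpha|,|\beta|\le r.$$
Let $Y_j$ be its value at $y=G^\top x_j(t)+\xi$. Let $\phi_j\in\mathbb C^{K_0}$ list the Taylor coefficients of $\exp U_j^\circ(Gs)$ up to order $r$. By Step 2,
$$\|Y_j\|,\ \|\phi_j\|\lesssim1,\qquad\|M_re_j-Y_j\phi_j\|\lesssim\kappa.\tag{6}$$

From now on, regard the $Y_j$ as vectors. Suppose that those indexed by a set $S_0$ lie within $\theta_0$ of a space of dimension $p$. By (6), the corresponding columns of $M_r$ lie within $\lesssim\theta_0+\kappa$ of a space of dimension $pK_0$. Choose $\theta_0,\kappa_0\gtrsim1$ small enough. Condition 3.1 then forces $pK_0\ge|S_0|$. Consequently, for every subset $S_0$ of the class,
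$$(Y_j)_{j\in S_0}\text{ has at least }|S_0|/K_0\text{ singular values}\ge\theta_0.\tag{7}$$

**Step 4: spreading out the vectors.** For a nonempty subset $S'$ of the class, minimize
$$\log\det W(a)+\frac1{\Gamma_0K_0}\sum_ja_j,\qquad W(a)=I+\theta_0^{-2}\sum_{j\in S'}e^{-a_j}Y_jY_j^*,$$
over $a\in[0,\infty)^{S'}$. Take $\Gamma_0=(2r\Lambda)^{O(1)}$ large enough that the choice $a_j=\Gamma_0/8$ gives a value at most $|S'|/(4K_0)$. By (7), a minimizer with $p$ zero coordinates has value at least $(p/K_0)\log2$. More than half of its coordinates are therefore positive.

At each positive coordinate, stationarity gives $\theta_0^{-2}e^{-a_j}Y_j^*W^{-1}Y_j=1/(\Gamma_0K_0)$. The unit vectors $v_j$ in the directions $W^{-1/2}Y_j$, for these indices, thus satisfy
$$\sum_jv_jv_j^*\preceq\Gamma_0K_0I.\tag{8}$$
Remove these indices and repeat. Over all classes, this partitions $S$ into at most $\ell^2$ parts. Each part has a matrix $W\succeq I$, with $\|W\|\lesssim1$, for which (8) holds.

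**Step 5: the tests.** The entries of $Y$ have degree at most $r$ in $A,V,b$. Each of these has denominator $g^2$ and a numerator of degree at most $2q$ in $y$. So $Z=g^{2r}Y$ is a polynomial vector of degree at most $2rq$ in $y$. As a polynomial in $(G,t,y)$, it depends only on $S$ and $c$, and one of its entries is $g^{2r}\ne0$. By Lemma A.1(1), each nonzero entry of $Z$ is likely a test.

For each part, take $g^{2r}$ and the polynomials $\omega^\top W^{-1/2}Z$ for $2\ell+2$ independent Gaussian vectors $\omega$. With probability at least $3/4$, all these vectors satisfy $\|\omega\|\lesssim1$ and $|\omega^\top W^{-1/2}Z_j|\gtrsim\|Z_j\|$ for every $j\in[k]$. The polynomials are then tests, after enlarging $Q$.

Suppose $i,j$ are in the part and $|v_i^*v_j|<1/2$. Given $\omega^\top v_j$, the variable $\omega^\top v_i$ is complex Gaussian with variance at least $3/4$. If $\{i,j\}$ is unsplit, this variable lies in a determined annulus whose radii have ratio $e^{4c_0}$. That has probability at most $\Pr[|\omega^\top v_i|>2]+O(c_0)\le1/2$. A union bound shows that the vectors $\omega$ can also be chosen to split all such pairs.

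By (8), an unsplit set now meets each part in at most $4\Gamma_0K_0$ indices. Together with (3), this proves the claim. ∎

### A.3 An isolation lemma

**Lemma A.3.** *Let $a_j\in\mathbb R$ and $z_j\in\mathbb R^p$ be finite families with $\|z_i-z_j\|_\infty\le\Gamma$, and let $\Gamma,\Delta\ge1$. There is a vector $\iota$ of nonnegative integers, each $O(p\Gamma\Delta)$, with the following property. Any two indices whose scores $a_j+\iota^\top z_j$ are within $\Delta$ of the maximum satisfy $\|z_i-z_j\|_\infty\le c_0/2$.*

*Proof.* Choose $\iota$ uniformly from $\{0,\dots,N-1\}^p$, and condition on all but one coordinate. The maximum score is a convex function $\psi$ of the remaining coordinate, with slopes in an interval of length $\Gamma$. Put $b=\lceil8\Delta/c_0\rceil$. If the conclusion fails in this coordinate at the value $x$, then
$$\psi(x+b)-2\psi(x)+\psi(x-b)\ge bc_0/2-2\Delta\ge bc_0/4.$$
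These second differences are nonnegative, and their sum over consecutive integers $x$ telescopes to at most $b^2\Gamma$. Hence at most $4b\Gamma/c_0$ values of $x$ fail. Take $N>4pb\Gamma/c_0$ and apply a union bound. ∎

### A.4 Turning tests into operators

**Proposition A.4.** *There is an absolute integer $c_1$ with the following property. For each integer $R\ge\lambda$, there is $G\in\mathbb C^{d\times n_0}$ with $\|G\|\le\exp(R^{O(1)})$ such that, for all complex $p_j\in\mathcal P_R$,*
$$\max_j\|p_j\|\le\exp(R^{O(1)})\,\Big\|J_{R^{c_1}}\sum_jp_j(s)\,e^{U_j(G(e_1+s))-U_j(Ge_1)}\Big\|.$$

*Proof.* Put $m=R^{c_1}$, with $c_1$ to be chosen below. Let $H=m^2\exp((2r\Lambda)^{c_2})$ for a large absolute constant $c_2$. Set
$$\eta=H^{-L-1},\qquad\varrho=H^{L+2},\qquad T_a=H^{2L+4-a}\quad(1\le a\le L+1).$$

**A tree of tests.** Start with the root $[k]$ and $t^{(0)}=0$. At level $a$, make fresh draws $G_a,t^{(a)},\xi_a$ as in Section A.2, with $t_*=t^{(a-1)}$ and $T=T_a$. Here $\kappa\lesssim\eta T_1/T_a\le1/H$, so Lemma A.2 applies.

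Give each node $S$ at this level the tests from part 1 of that lemma if $a\le L$, and those from part 2 if $a=L+1$. Its children are the sets
$$\{i\in S:\ |\log|h_i|-\log|h_j||\le c_0/2\text{ for all tests }h\text{ of }S\},\qquad j\in S.$$
Each child is unsplit. Each node is determined before the draws that it uses, and there are at most $k^{L+1}$ nodes with tests. We can therefore fix an outcome in which every application succeeds.

After $L$ levels, every node has size $\lambda^{O(1)}$. If $L=r$, this follows from the bound $(\ell+1)^r$. Otherwise it follows by iterating the square-root bound $\lceil\log_2\ell\rceil$ times. The children at the last level are singletons.

Let $t_0=t^{(L+1)}$ and $G=[\,t_0/T_1\mid G_1\mid\cdots\mid G_{L+1}\,]$, so that $\|G\|\lesssim1$. Put $v_j(s)=U_j(t_0+Gs)-U_j(t_0)$. It suffices to prove the inequality for the functions $e^{v_j}$. Multiplying the first column of $G$ by $T_1$ then gives the stated form, at a cost of $T_1^{O(m)}$.

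**Quantization.** For polynomials in $(s,y)$, define a linear map to operators by
$$\mathrm{Op}(a(s)y^\beta)\,g(s)=\partial_z^\beta\big[a(s+z/2)\,g(s+z)\big]_{z=0}.$$
A quadratic $v$ satisfies $v(s+z)-v(s)=z^\top\nabla v(s+z/2)$. Expand the exponential of the right side, and use $\partial_z^\beta[z^\gamma\psi/\gamma!]_{z=0}=\binom\beta\gamma\partial^{\beta-\gamma}\psi(0)$. This gives the exact identity
$$e^{-v}\,\mathrm{Op}(h(s,y))\,e^v=\mathrm{Op}\big(h(s,y+\nabla v(s))\big).\tag{9}$$

To a test $h$ at level $a$, assign the operator $D_h=\mathrm{Op}(h(t_0+Gs,\ y^{(a)}+\xi_a))$. Here $y^{(a)}$ is the block of $y$ belonging to $G_a$. By (9),
$$e^{-v_j}D_he^{v_j}=\mathrm{Op}\big(\tilde h_j(t_0-t^{(a)}+Gs,\ y^{(a)})\big).$$

For a power series $p$, write $|p|_N=\sum_{|\alpha|\le N}|p_\alpha|\varrho^{|\alpha|}$. The operator $\mathrm{Op}(s^\alpha y^\beta)$ maps $s^\gamma$ to $s^{\alpha+\gamma-\beta}$ times a number between $0$ and $(|\alpha|+|\gamma|)^{|\beta|}$. For $|\beta|\le2rq\le N\le m$, it follows that
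$$|\mathrm{Op}(s^\alpha y^\beta)p|_{N-2rq}\le\varrho^{|\alpha|}(m/\varrho)^{|\beta|}|p|_N.$$
Each coordinate of $t_0-t^{(a)}+Gs$ has weighted norm $\lesssim T_a/H$, and $m/\varrho=m\eta/H$. Summing (2) over $(\alpha,\beta)\neq0$ therefore gives a relative error $\lesssim m/H$. By the choice of $H$,
$$|e^{-v_j}D_h(pe^{v_j})-h_jp|_{N-2rq}\le\frac{|h_j|}{10m}\,|p|_N.$$

Let $D$ be a product of at most $(m-R)/(2rq)$ operators $D_h$. Let $\pi_j$ be the corresponding product of the numbers $h_j$. Iterating the last inequality gives
$$|e^{-v_j}D(pe^{v_j})-\pi_jp|_R\le\tfrac12|\pi_j|\,|p|_m.\tag{10}$$

We need two more bounds, both with $\Gamma=(2r\Lambda)^{O(1)}\log m$. First, $h_i=\tilde h_j\big(0,G_a^\top(x_i(t^{(a)})-x_j(t^{(a)}))\big)$, so (2) and the degree bound give $|\log|h_i/h_j||\le\Gamma$. Second, multiplication by $e^{\pm v_j}$ increases $|\cdot|_N$ by a factor of at most $e^{N\Gamma}$.

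**Making one term dominate.** Suppose the $p_j$ are not all zero. Give each index with $p_j\neq0$ the initial score $\log|p_j|_R$. Descend the tree from the root. At level $a$, apply Lemma A.3 to all scored indices, with margin $\Delta_a$ and with $z_j=(\log|h_j|)_h$ taken over the tests of the current node. Include the resulting powers of the $D_h$ in $D$, and update the scores.

Let $b_a$ bound the number of tests of a node at level $a$. This step changes differences of scores by $O(b_a^2\Gamma^2\Delta_a)$. Define the margins backwards by
$$\Delta_{L+1}=2R\Gamma+\log(6k),\qquad\Delta_{a-1}=C'b_a^2\Gamma^2\Delta_a,$$
with $C'$ a large constant. An index within $\Delta_a$ of the new maximum was then within $\Delta_{a-1}$ of the old maximum. By induction, all such indices lie in the current node. By Lemma A.3, they all lie in one of its children, and we move to that child. At the end, one index $j$ satisfies
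$$|\pi_i|\,|p_i|_R\le e^{-\Delta_{L+1}}|\pi_j|\,|p_j|_R\qquad(i\ne j).\tag{11}$$

We have $b_a=O(\ell^3)$ for $a\le L$ and $b_{L+1}=\lambda^{O(1)}$. So $2rq$ times the number of factors in $D$ is at most $R\lambda^{O(1)}(\log m)^{2L+3}$. Since $R\ge\lambda\ge(2L)^L$, we have $(\log R)^L\le L^LR\le R^2$ and $c_1^L\le R^{\log_2c_1}$. The bound is therefore $R^{O(1+\log c_1)}$. For a large absolute $c_1$, this is at most $m-R$, and (10) applies.

Let $g=\sum_ip_ie^{v_i}$. From (10) and (11),
$$|Dg|_R\ge\tfrac14e^{-R\Gamma}|\pi_j|\,|p_j|_R.$$
Applying (10) to the series $e^{-v_j}g$ gives
$$|Dg|_R\le2e^{(R+m)\Gamma}|\pi_j|\,|g|_m.$$
These two inequalities bound $|p_j|_R$. The other $|p_i|_R$ are bounded using (11) and $|\pi_j/\pi_i|\le e^{m\Gamma}$. Finally, $|g|_m\le\varrho^m\|J_mg\|$. Every factor that appears is at most $\exp(R^{O(1)})$. ∎

## B Proof of Theorem 3.1

Part 1 follows from Gaussian tail bounds, (1) and Lemma A.1(2). We turn to part 2.

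For a set $S$ of components, let $K_S^{R,m}(s)$ be the matrix with entries
$$K_{\alpha,(j,\beta)}(s)=\binom\alpha\beta F_j^{-1}\partial^{\alpha-\beta}F_j,\qquad|\alpha|\le m,\quad j\in S,\quad|\beta|\le R.$$
The entry is zero unless $\beta\le\alpha$, and it is a polynomial of degree at most $m$ in $s$. At a point $s_*$, this matrix maps the derivatives of polynomials $p_j\in\mathcal P_R$ to those of $\sum_jp_jF_j/F_j(s_*)$.

Call $S$ *almost independent at level $R$* if, for some $m=R^{O(1)}$ and $s_*\in\{0,e_1\}$, the matrix $K_S^{R,m}(s_*)$ has at least $0.999|S|N_R$ singular values above $\exp(-R^{O(1)})$.

### B.1 Passing to a random subspace

**Lemma B.1.** *Fix $S$ and $R\ge R_0$. For a real Gaussian $G\in\mathbb R^{d\times n_0}$, the set $S$ is almost independent at level $R$ with probability at least $1-e^{-2R}$.*

*Proof.* Let $m=R^{c_1}$ and $p=|S|N_R$. At the matrix from Proposition A.4, all $p$ singular values of $K_S^{R,m}(e_1)$ are at least $\exp(-R^{O(1)})$. By Cauchy–Binet, some $p\times p$ minor has magnitude at least $\exp(-pR^{O(1)})$ there.

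This minor is a polynomial of degree at most $2mp$ in $G$, so its coefficient norm is at least $\exp(-pR^{O(1)})$. We have $\log p\le R^{O(1)}$. By Lemma A.1(2), the value of the minor at a random $G$ is also at least $\exp(-pR^{O(1)})$, except with probability $e^{-2R}/2$. Except with the same probability, all singular values are at most $\exp(R^{O(1)})$. For a large constant $c$, at most $0.001p$ of them can then lie below $\exp(-R^c)$. ∎

### B.2 Constructing exact separators

**Lemma B.2.** *Suppose $S$ is almost independent at every level at least $R$, and let $I\subseteq S$. All but $0.02|S|$ of the indices in $S\setminus I$ have $R$-cheap $R$-separators from $I$.*

*Proof.* Let $R'=4000nR$ and $R''=R'+3R$. Take $m$ and $s_*$ from almost independence at level $R''$, and translate so that $s_*=0$.Put $p=2000nm$. The inequality $N_{a+b}/N_a\le(1+b/a)^n$ gives $N_{R''}\le1.001N_{R'}$ and $N_{p+m}\le1.001N_p$.

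Consider operators $D=\sum_{|\alpha|\le m}c_\alpha(s)\partial^\alpha$ with $c_\alpha\in\mathcal P_p$. In this proof, we use Euclidean norms on coefficients, which changes norms by factors of $\exp(R^{O(1)})$. By the Leibniz rule,
$$F_j^{-1}DF_j=\sum_\beta c_{j,\beta}\,\partial^\beta,\qquad c_{j,\beta}=\sum_\alpha c_\alpha K_{\alpha,(j,\beta)}.$$
Let $\Phi(D)=(J_pc_{j,\beta})_{j\in S,\,|\beta|\le R''}$.

Restrict each Taylor coefficient of the vector $(c_\alpha)$ to the span of the left singular vectors of $K_S^{R'',m}(0)$ with large singular values. This leaves a space of dimension at least $0.999|S|N_{R''}N_p$. The map $\Phi$ is block triangular by degree, and its diagonal blocks are given by $K_S^{R'',m}(0)$. Back substitution through the $p+1$ degrees gives $\|\Phi(D)\|\ge\delta\|D\|$ on this space, with $\delta=\exp(-R^{O(1)})$.

Now impose the exact identities $c_{i,\beta}=0$ for $i\in I$ and $|\beta|\le R''$. These are at most $|I|N_{R''}N_{p+m}$ linear conditions. Let $\mathcal L$ be the remaining space. Its operators are zero on $\mathcal P_{R''}F_i$ for $i\in I$.

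Call $j\in S$ *bad* if the coordinates of $\Phi(D)$ indexed by $(j,\beta)$, $|\beta|\le R'$, have norm at most $\delta\|D\|/(2k)$ for every $D\in\mathcal L$. Delete these coordinates for all $b$ bad indices. The resulting map is still injective on $\mathcal L$, so
$$(0.999|S|-1.001|I|)\,N_{R''}N_p\le(|S|N_{R''}-bN_{R'})\,N_p.$$
Thus $b\le1.01|I|+0.01|S|$. Every index in $I$ is bad, so at most $0.02|S|$ others are.

If $j$ is not bad, then for some unit $D\in\mathcal L$ and some $|\beta|\le R'$, we have $\|c_{j,\beta}\|\ge\exp(-R^{O(1)})$. Since
$$c_{j,\beta}=\sum_{\gamma\le\beta}\frac{(-s)^{\beta-\gamma}}{\gamma!\,(\beta-\gamma)!}\,F_j^{-1}D(s^\gamma F_j),$$
a bound of the same form holds for some $F_j^{-1}D(s^\gamma F_j)$ with $|\gamma|\le R'$. Undo the translation and apply Lemma 2.1. ∎

**Lemma B.3.** *Under the same hypothesis on $S$, at least $0.9|S|$ indices $j\in S$ have $R$-cheap $R$-separators from $S\setminus\{j\}$.*

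*Proof.* Choose $I\subseteq S$ uniformly at random. Each $j$ lies outside $I$ with probability $1/2$, independently of $I\setminus\{j\}$. By Lemma B.2, the expected number of indices without a cheap $R$-separator from $I\setminus\{j\}$ is at most $0.04|S|$.

Let $R^c$ be the degree bound for these separators. Apply the same argument to $S\setminus I$ at level $R+R^c$. For some $I$, at most $0.08|S|$ indices fail either requirement. For all others, compose the two separators using Lemma 2.3(1). ∎

### B.3 From most components to all components

We use Lemma B.3 twice. The first use takes fresh columns of $G$ at each round, because Lemma B.1 applies only to sets fixed in advance.

**Independence of all components.** Divide $G$ into $\ell$ blocks of $n_0$ columns. Fix $R\ge R_0$ and set $S_1=[k]$. At round $a$, apply Lemmas B.1 and B.3 to $S_a$ in block $a$, at level $2R$. Let $S_{a+1}$ contain the indices left without a separator. Then $S_{\ell+1}=\emptyset$.

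Each $S_a$ depends only on earlier blocks. Summed over all rounds, all $R$ and all higher levels, the failure probability is at most $e^{-R_0}$.

Let $p_i\in\mathcal P_R$ be polynomials in all $n$ variables, and put $g_a=\sum_{i\in S_a}p_iF_i$. Write the variables as $(s',z)$, where $s'$ is block $a$. For $|\beta|\le R$, the coefficient of $z^\beta$ in $p_iF_i$ is $F_i(s',0)$ times a polynomial of degree at most $2R$. Hence the separator $E$ of an index $j\in S_a\setminus S_{a+1}$, acting on $s'$, satisfies
$$J_R(Eg_a)=J_R(p_jF_j).$$
It follows that $\|p_j\|\le\exp(R^{O(1)})\|J_mg_a\|$, with the same $m=R^{O(1)}$ in every round.

The difference $g_1-g_a$ involves only polynomials bounded in earlier rounds. Induction over the $\ell\le R$ rounds gives
$$\max_j\|p_j\|\le\exp(R^{O(1)})\,\|J_mg_1\|.$$
Thus, in all $n$ variables, every subset of $[k]$ is almost independent at every level at least $R_0$.

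**Separators for all components.** Apply Lemma B.3 repeatedly in all $n$ variables, at level $R$. This gives new sets $[k]=S_1\supseteq\dots\supseteq S_{\ell+1}=\emptyset$. Each $j\in S_a\setminus S_{a+1}$ has a cheap $R$-separator $E_j'$ from $S_a\setminus\{j\}$. Define inductively
$$E_j=E_j'\Big(1-\sum_{i\notin S_a}E_i\Big).$$
The factor in parentheses is the identity on $\mathcal P_RF_i$ for $i\in S_a$, and is zero on it for $i\notin S_a$. Hence $E_j$ is an $R$-separator of $j$ from all other components. Each round adds $R^{O(1)}$ to the degree and multiplies the norm bound by $k\exp(R^{O(1)})$. All the $E_j$ are therefore cheap. ∎

## C Proof of Theorem 3.2

Condition on the event in Theorem 3.1 and on $\|G\|\le e^{R_0}$. Call a quantity *moderate* if it is at most $\exp(\lambda^{O(1)})$. Choose the parameters in the following order.

1. Choose $m_0\ge R_0$ with $m_0=\lambda^{O(1)}$, and a moderate $K$, to bound the degrees and norms of the operators $E_j/w_j$ for $R=R_0$.
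2. Choose $\theta\le e^{-R_0}/10$, with $1/\theta$ moderate and as large as the paragraph on parameter recovery requires.
3. Suppose an exponent $u$ is at distance at least $\theta$ from every $u_j$. Theorem 3.1 and Lemmas 2.2 and 2.3(2) give an $m_0$-separator of $u$ from all components. Let $m=\lambda^{O(1)}$ bound its degree, and let $K'$ be a moderate bound on its norm. Set $\tau=1/(3\,m!\,K')$.
4. Choose the net so that each $u_j$ has a net point $u$ within $\theta$ with $\|J_m(e^u-F_j)\|\le\tau/2$.
5. Choose the sample size so that $\|J_mD(\hat f-f)\|\le\tau/2$ for every operator allowed in Step 2 of the algorithm.

The net has moderate size, since exponents have $O(n^2)$ coefficients. The required moments of $G^\top x$, and their products with the entries of $x$ and $xx^\top$, are moderate in number and variance. By Chebyshev's inequality, a moderate sample estimates them all to any prescribed inverse-moderate accuracy, with failure probability at most $e^{-\Lambda}/4$.

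**Every component is found.** The net point chosen for $u_j$ is accepted with $D=E_j/w_j$.

**Nothing else is found.** Suppose $u$ is at distance at least $\theta$ from every $u_j$, and let $E$ be its separator from item 3. For every allowed $D$, we have $Df\in\sum_j\mathcal P_{m_0}F_j$. Thus $[E(Df-e^u)](0)=-1$, which gives
$$\|J_m(Df-e^u)\|\ge\frac1{m!\,K'}=3\tau.$$
So $u$ is rejected. Step 3 therefore returns exactly one exponent within $\theta$ of each $u_j$.

**The original parameters are recovered.** The functional $g\mapsto(E_jg)(0)$ has the form $[\varphi(\partial)g](0)$, with $\varphi$ feasible in Step 4. Its residual is zero at the true exponents. The residual of every feasible polynomial has a moderate Lipschitz constant in the exponents, independent of $\theta$. Hence the computed $\varphi_j$ has residual at most a moderate multiple of $\theta$ at the true exponents.

For any polynomial $\varphi$,
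$$\mathbb E[\varphi(G^\top x)e^{z^\top x}]=\sum_iw_i\big[\varphi(\partial_s)e^{U_i(Gs+z)}\big]_{s=0}.$$
At $z=0$, the derivatives of $e^{U_i(Gs+z)}$ in $z$ of orders zero, one and two are $F_i(s)$ times
$$1,\qquad\mu_i+\Sigma_iGs,\qquad(\mu_i+\Sigma_iGs)^{\otimes2}+\Sigma_i .$$
These polynomials have degree at most two in $s$. The three expectations in Step 5 therefore equal $w_j$, $w_j\mu_j$ and $w_j(\mu_j\mu_j^\top+\Sigma_j)$, up to a moderate multiple of $\theta$. Since $w_j\ge e^{-\Lambda}$, sufficiently small $\theta$ and sampling error give the stated accuracy.

The algorithm solves a moderate number of linear programs of moderate size. With a constant-factor margin in items 4 and 5, their inputs can be rounded to $\lambda^{O(1)}$ bits. This proves the running time bound. ∎

## D Proofs from Section 4

**Corollary 4.1.** Use Condition 3.1 with $(1,1)$ and $r=2$, with $(0,1)$ and $r=2$, and with $(1,0)$ and the given $r$, respectively. Removing repeated rows changes the singular values by a factor depending only on $r$. ∎

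**Corollary 4.2.** Let $p=\lceil4\log(2k)/\Delta^2\rceil$ and $\psi_j(x)=(1-\|x-\mu_j\|^2/4)^p$. The matrix $(\psi_j(\mu_i))$ has unit diagonal, and its other entries lie in $[0,1/(2k)]$. Its least singular value is at least $1/2$. Since $\|\psi_j\|\le(2d)^{O(p)}$, Condition 3.1 holds for $(1,0)$ with $r=2p$ and $\Lambda=O(p\log B)$. ∎

**Corollary 4.3.** Use the choice $(1,1)$. Let $c$ be a unit vector with $\gamma=\|M_rc\|\le1/2$, and let $g$ be the signed density of $\sum_jc_j\mathcal N(\mu_j,\Sigma_j)$. The vector $c-(\mathbf 1^\top c)w$ sums to zero and has $\ell_1$ norm at least $1/2$. Splitting it into positive and negative parts gives
$$\|g\|_{L^1}\ge\Delta_*/2-\gamma.$$

Let $\phi$ be the standard Gaussian density. Cauchy–Schwarz and the Hermite expansion give
$$\|g\|_{L^1}^2\le\int g^2/\phi=\sum_\alpha\alpha!\Big(\sum_jc_ja_{j,\alpha}\Big)^2,$$
where the $a_{j,\alpha}$ are the Taylor coefficients of $e^{U_j(t)-\|t\|^2/2}$. The terms with $|\alpha|\le r$ contribute at most $\gamma^2(2dr)^{O(r)}$.

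For the other terms, put $A_j=\frac32(\Sigma_j-I)$, so that $\|A_j\|\le3/4$. The same expansion for $\mathcal N(\sqrt{3/2}\,\mu_j,I+A_j)$, followed by a Gaussian integral, yields
$$\sum_\alpha(3/2)^{|\alpha|}\alpha!\,a_{j,\alpha}^2=\det(I-A_j^2)^{-1/2}\exp\big(\tfrac32\mu_j^\top(I-A_j)^{-1}\mu_j\big)\le B^{O(1)}.$$
The terms with $|\alpha|>r$ thus contribute at most $B^{O(1)}(2/3)^r$. For a suitable $r=O(\log B)$, this is at most $(4B)^{-2}$. It follows that $\gamma\ge\exp(-O(\log^2B))$. Apply Theorem 3.2 with $\Lambda=O(\log^2B)$. ∎
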